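# On the relative error regression of a censored time series beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive time series follows a nonlinear autoregression with multiplicative errors and is observed under right censoring, so that the covariate is censored along with the response. The autoregression function, the error law and the censoring law are unknown, and no value above the endpoint $\tau_G$ of the censoring law is ever seen. We show that serial dependence gives access to this hidden region. If small values persist and the errors have moments of every positive order, then the relative error regression function and the law of the series are identified, for every autoregressive order and every $\tau_G>0$. We construct strongly uniformly consistent estimators. For order one, smoothness $s$ and log-errors with tails of type $\exp(-|t|^p)$, $p>1$, the minimax uniform rate above $\tau_G$ is exactly $(\log n)^{-s(1-1/(2p))}$. An explicit estimator attains it almost surely without knowing $s$. When $p\le1$, identification can fail.

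## 1 Introduction

Let $T$ be a positive duration and $X$ a vector of covariates. Park and Stefanski (1998) showed that the predictor of $T$ with the least mean squared relative error is
$$m(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]}.\tag{1.1}$$
Jones et al. (2008) estimated it by kernel smoothing. For censored $\alpha$-mixing data, classical regression was treated by El Ghouch and Van Keilegom (2008) and by Guessoum and Ould Saïd (2010). Bouhadjera and Ould Saïd (2019) gave an almost sure uniform rate for (1.1) and isolated the term through which dependence enters their bound.

That last result rests on two restrictions. First, follow-up is sufficient: the endpoint $\tau_G$ of the censoring law is at least the endpoint $\tau_F$ of the law of $T$. Second, the covariate is never censored. In their main numerical example $X_{i+1}=T_i$, so a censored response reappears intact as the next covariate. When the series itself is censored and $\tau_G<\tau_F$, no observation falls near a point $x>\tau_G$, and local smoothing says nothing about $m(x)$.

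Earlier work does not reach such points without a parametric model. Van Keilegom and Akritas (1999) and Lewbel and Linton (2002) deal with insufficient follow-up, but their covariates are observed. Zeger and Brookmeyer (1986), Wang and Chan (2018) and Plevrakis (2021) allow a censored past, but their dynamics are linear, so the same parameter governs both sides of the censoring limit. Huang (2026) estimates the drift of a censored diffusion nonparametrically, from the periods in which it is visible.

We prove that $m$ can be recovered above $\tau_G$, even though it is only assumed continuous or Hölder and therefore cannot be extrapolated. We find the exact minimax rate in the first-order case, together with the tail condition at which the phenomenon disappears. To our knowledge these are the first nonparametric results for the unobserved region of a censored autoregression. They have no analogue for independent durations, whose law above $\tau_G$ is not identified.

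Several ingredients are borrowed. Reading the error law from the least censored covariate values is the idea of Van Keilegom and Akritas (1999). The past acts on a hidden value as in a Berkson error model (Delaigle et al., 2006; Schennach, 2013), although here the resulting convolution is seen only on a half-line. The uniqueness statement in Lemma 1 is a Titchmarsh-type theorem (see Ostrovskii, 1985), and we do not claim it as new. Our inversion uses incomplete polynomials (Lorentz, 1977). The lower bound adapts the classical remark that the roots of $P+1$ and $P-1$ have the same first power sums (Borwein and Ingalls, 1994).

Section 2 describes the model and the estimator. Section 3 states the hypotheses and the theorems, which are discussed in Section 4. All proofs are in Section 5.

## 2 Presentation of the model

Let $(T_i)_{i\in\mathbb Z}$ be a positive stationary sequence with marginal distribution function $F$. We suppose that $Z_i=\log T_i$ satisfies
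$$Z_i=\mu(Z_{i-d},\dots,Z_{i-1})+\varepsilon_i,\tag{2.1}$$
where $\varepsilon_i$ is independent of $(Z_l)_{l<i}$ and has a positive density $g$ with median zero. Put $U(t)=\mathbb P(\varepsilon>t)$ and $\kappa_\ell=\mathbb E e^{-\ell\varepsilon}$ for $\ell=1,2$. With $X_i=(T_{i-d},\dots,T_{i-1})$ and coordinatewise logarithms, (1.1) becomes
$$m(x)=(\kappa_1/\kappa_2)\exp\mu(\log x).$$
The censoring sequence $(C_i)$ is positive, stationary and independent of $(T_i)$. It may be serially dependent or constant. Its marginal law has upper endpoint $\tau_G$. The only data are
$$Y_i=T_i\wedge C_i,\qquad\delta_i=\mathbf 1_{\{T_i\le C_i\}},\qquad i=1,\dots,n.$$
We write $\alpha(k)$ for the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Y_i,\delta_i:i\le0)$ and $B\in\sigma(Y_i,\delta_i:i\ge k)$.

Let $q=2d+1$. For $z\in[-\infty,0]^q$ and $k\le q$, define
$$\begin{aligned}
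S(z)&=\mathbb P(Z_1>z_1,\dots,Z_q>z_q),\\
H_k(z_1,\dots,z_k)&=\mathbb P(\log Y_l>z_l\text{ for }l\le k),\\
H_k^1(z_1,\dots,z_k)&=\mathbb P(\log Y_l>z_l\text{ for }l<k,\ \log Y_k\le z_k,\ \delta_k=1).
\end{aligned}$$
If $H_q(0)>0$, then (Lemma 2)
$$S(z)=\exp\Big\{-\sum_{k=1}^q\int_{(-\infty,z_k]}\frac{H_k^1(z_1,\dots,z_{k-1},dv)}{H_k(z_1,\dots,z_{k-1},v)}\Big\}.\tag{2.2}$$
We obtain $\widehat S$ by replacing $H_k$ and $H_k^1$ with frequencies over the $n-q+1$ blocks of $q$ consecutive observations, with the convention $1/0=0$. This is an estimator of the type introduced by Campbell and Földes (1982).

Now let $d=1$. Given $\mu(Z_1)=-t$, the survival function of $(Z_2,Z_3)$ is
$$R(t;z,z')=\mathbb E\big[\mathbf 1_{\{\varepsilon-t>z\}}\,U(z'-\mu(\varepsilon-t))\big].$$
Fix a $C^\infty$ probability density $\psi$ supported in $[-1,0]$, and put
$$\Lambda(v)=\int\psi(z)U(z-v)\,dz,\qquad\phi=\Lambda\circ\mu,\qquad\Phi(\lambda)=\int_0^\infty e^{-\lambda y}\phi(y)\,dy,$$
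$$N(t)=\int\psi(z)R(t;0,z)\,dz=\int_0^\infty\phi(y)g(y+t)\,dy.$$
The construction rests on the following identity (Lemma 1):
$$\Phi(\lambda)=\frac{\int_{\mathbb R}e^{\lambda t}N(t)\,dt}{\lambda\int_{\mathbb R}e^{\lambda t}U(t)\,dt},\qquad\lambda>0.\tag{2.3}$$
In words, if upcrossings of zero that start from depth $t$ are weighted by $e^{\lambda t}$, then the unseen overshoot is exactly exponential with rate $\lambda$, whatever $g$ is.

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one near zero. The estimator uses parameters $a,\gamma,L,J,\beta$, specified in Section 3.

**Step 1.** For $1\le k\le n$, let
$$\widehat A_k(z,z')=\widehat S(-kn^{-\gamma},z,z')-\widehat S(-(k-1)n^{-\gamma},z,z').$$
Retain $k$ if $\widehat A_k(-\infty,-\infty)\ge n^{-2\gamma}$, and in that case put
$$\widehat R_k=\frac{\widehat A_k}{\widehat A_k(-\infty,-\infty)},\qquad\hat t_k=\sup\{t\in[0,n]:\widehat R_k(-t,-\infty)\le\tfrac12\},$$
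with $\sup\emptyset=0$. Let $\widehat R(t;\cdot,\cdot)=\widehat R_k$, where $k$ is the first retained index minimizing $|\hat t_k-t|$.

**Step 2.** Put $\widehat U(v)=\widehat R(L;v-L,-\infty)$ for $v\le L$, and
$$\widehat N(t)=\int\psi(z)\widehat R(t;0,z)\,dz,\qquad\widehat\Phi(\lambda)=\frac{\int_a^Le^{\lambda t}\widehat N(t)\,dt}{\lambda\int_a^Le^{\lambda t}\widehat U(t)\,dt}.$$

**Step 3.** Let $B_J(w)=\sum_{i=J}^{2J}\binom{2J}{i}w^i(1-w)^{2J-i}$, and let $\mathrm{Ch}_j$ be the Chebyshev polynomials, defined by $\mathrm{Ch}_j(\cos\theta)=\cos j\theta$. For $y>0$, put $\theta_y=2\arccos e^{-\beta y/2}$ and
$$P_y(w)=\frac{2B_J(w)}{\pi\sin\theta_y}\sum_{|j|\le J}\chi(j/J)\cos(j\theta_y)\,\mathrm{Ch}_{|j|}(2w-1)=:\sum_{j=J}^{3J}b_j(y)w^j.$$
Then set $\widehat\phi(y)=\beta\sum_jb_j(y)\widehat\Phi((j+1)\beta)$.

**Step 4.** For $|v|\le L$, let $\widehat\Lambda(v)=\int\psi(z)\widehat U(z-v)\,dz$. With $\inf\emptyset=L$, put
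$$\widehat\mu(y)=\inf\{v\in[-L,L]:\widehat\Lambda(v)\ge\widehat\phi(y)\},\qquad\widehat\kappa_\ell=\ell\int_{-L}^Le^{-\ell v}(1-\widehat U(v))\,dv.$$
The estimator is
$$\widehat m(x)=(\widehat\kappa_1/\widehat\kappa_2)\exp\widehat\mu(\log x),\qquad x>1.$$
If any step is undefined, we set $\widehat m=1$.

## 3 Hypotheses and main results

Identification requires only two qualitative hypotheses.

- **I1.** The function $\mu$ is continuous, and $\inf_{x_1\le0}\mu(x_1,\dots,x_d)=-\infty$ for every $(x_2,\dots,x_d)$.
- **I2.** $\mathbb Ee^{\lambda\varepsilon}<\infty$ for every $\lambda\ge-2$.

For estimation, let $a\ge2$ and $p,s>0$, and let $\|\cdot\|$ be the maximum norm. When $d=1$, fix a compact set $\mathcal C\subset(1,\infty)$ and a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $\log\mathcal C$.

- **H1.** $\mathbb P(Y_1>1,\dots,Y_q>1)\ge1/a$.
- **H2.** $\alpha(k)\le ak^{-1/a}$ for $k\ge1$.
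- **E1.** $a^{-1}\exp(-a|t|^p)\le g(t)\le a\exp(-|t|^p/a)$ for all $t$.
- **D1.** $|\mu(x)|\le(1-1/a)\|x\|+a$, and $|\mu(x)-\mu(x')|\le a\|x-x'\|^{1/a}$ whenever $\|x-x'\|\le1$.
- **D2.** $\mu(x_1,0,\dots,0)\le a+x_1/a$ for $x_1\le0$.
- **D3.** $d=1$, and the Hölder norm of order $s$ of $\mu$ on $\mathcal I$ is at most $a$.

The norm in D3 bounds the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last one. We write $\mathcal P(p,s,a)$ for the class of models satisfying these six hypotheses.

### 3.1 Some comments on the hypotheses

H1 replaces sufficient follow-up. It only fixes a unit of measurement, and it holds whenever that unit is small enough. H2 allows any polynomial mixing rate. E1 imposes no smoothness on $g$.

I1 and D2 say that small values persist. They hold for a linear autoregression whose oldest lag has a positive coefficient, and for its bounded continuous perturbations. A hypothesis of this kind is needed, since a constant $\mu$ gives independent data. Some structure such as (2.1) is also needed: relabelling the states of a general Markov chain above $\tau_G$ does not change the observations.

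### 3.2 Bandwidth selection

For $p>1$ and a small constant $\eta>0$, we take
$$\gamma=\frac1{10a(q+2)},\quad L=(\eta\log n)^{1/p},\quad\lambda_0=\frac{L^{p-1}}{8a},\quad J=\lfloor\eta L^p\rfloor,\quad\beta=\frac{\lambda_0}J.$$
None of these depends on $s$. Step 3 acts as a kernel smoother with bandwidth
$$h_n=(J\lambda_0)^{-1/2}\asymp(\log n)^{-(1-1/(2p))}.$$

### 3.3 Main results

The first two theorems hold for every order $d$ and every $\tau_G$.

**Theorem 1.** *Among models satisfying I1 and I2, the law of $(Y_i,\delta_i)_{1\le i\le2d+1}$ determines $g$, the function $m$ on all of $(0,\infty)^d$, and the law of $(T_i)_{i\in\mathbb Z}$.*

**Theorem 2.** *There are estimators $\check m$ and $\check F$, depending only on $d$ and the data, with the following property. If H1, H2, E1, D1 and D2 hold for some $a$ and some $p>1$, then almost surely $\check m\to m$ uniformly on compact subsets of $(0,\infty)^d$, and $\check F\to F$ uniformly on $(0,\infty)$.*

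The next two give the exact rate for $d=1$. Put
$$v_n=(\log n)^{-s(1-1/(2p))}.$$

**Theorem 3.** *Let $p>1$. There is $\eta_0=\eta_0(a,p)>0$ such that, for every $\eta\le\eta_0$ and $s>0$, some constant $M$ satisfies*
$$\sup_{\mathcal P(p,s,a)}\mathbb P\Big(\sup_{x\in\mathcal C}|\widehat m(x)-m(x)|>Mv_n\Big)\le Mn^{-\gamma}.$$
*Moreover, in every model of this class,*
$$\sup_{x\in\mathcal C}|\widehat m(x)-m(x)|=O_{a.s.}(v_n).$$

**Theorem 4.** *Let $d=1$ and $s>0$. Fix a censoring sequence with $\tau_G<\infty$, with $\mathbb P(C_1\wedge C_2\wedge C_3>1)>0$, and with strong mixing coefficients $O(k^{-\nu})$ for some $\nu>0$. Let $x_0\in\mathcal C$ satisfy $x_0>\tau_G$. The following hold for all sufficiently large $a$.*

*(i) If $p>1$, there are $c>0$ and a density $g$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup\ \mathbb P\big(|\widetilde m-m(x_0)|\ge cv_n\big)\ge\tfrac12.$$
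*The infimum is over all estimators. The supremum is over the models of $\mathcal P(p,s,a)$ having this $g$ and this censoring law. For $p=2$, one can take $g$ standard normal.*

*(ii) If $0<p\le1$, there are two models satisfying H1, H2 and D1–D3 that have different values of $m(x_0)$ and the same law of $(Y_i,\delta_i)_{i\in\mathbb Z}$. They share an error density that is standard normal on $(-\infty,0]$ and satisfies E1 on $(0,\infty)$.*

**Remark 1.** The lower bound holds when the error and censoring laws are known, whereas the upper bound uses neither. Not knowing them therefore has no effect on the minimax rate.

## 4 Discussion

For lognormal errors the optimal rate is $(\log n)^{-3s/4}$. This is faster than the rate $(\log n)^{-s/2}$ for a covariate measured with Gaussian error (Fan and Truong, 1993). The gain comes from the censoring indicator, which confines the hidden value to a half-line. The sample supports polynomials of degree $J\asymp\log n$ over a range of length about $L$. Their resolution is $L/J$ in the middle of that range, but $\sqrt L/J$ at a fixed distance from its endpoint.

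The exponent of $\log n$ tends to $-s/2$ as $p\downarrow1$, yet identification can already fail at $p=1$. With an exponential tail, the overshoot is independent of the starting depth, so varying that depth gives no information.

The results are asymptotic. We have not optimized the tuning constants and report no simulations, and Theorem 4 shows that no method converges quickly over the whole class. The optimal rate for $d\ge2$ remains open.

## 5 Technical lemmas and proofs

The letters $M$ and $c$ denote positive constants that may change from line to line. They depend neither on $n$ nor on the particular model in the class considered. The same is true of the threshold implicit in "$n$ large".

We first record a moment bound. Under D1,
$$|Z_i|\le(1-1/a)\max_{1\le l\le d}|Z_{i-l}|+a+|\varepsilon_i|.$$
Starting from $i=0$, iterate along the maximizing indices until an index below $-k$ is reached. The remainder is at most $(1-1/a)^{k/d}\max_{k<l\le k+d}|Z_{-l}|$, which tends to zero in probability. Hence
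$$|Z_0|\le\sum_{l\ge0}(1-1/a)^{l/d}(a+|\varepsilon_{-l}|)\quad\text{a.s.},\qquad\mathbb E|Z_0|\le M.\tag{5.1}$$

### 5.1 Identification and consistency

**Lemma 1.** *Assume I2. Let $\phi$ be any bounded measurable function on $(0,\infty)$, with Laplace transform $\Phi$, and let $N(t)=\int_0^\infty\phi(y)g(y+t)\,dy$. Then*
$$\int_{\mathbb R}e^{\lambda t}N(t)\,dt=\Phi(\lambda)\,\mathbb Ee^{\lambda\varepsilon},\qquad\lambda>0,\tag{5.2}$$
*and (2.3) holds. If $N(t)=0$ for all $t\ge t_0$, then $\phi=0$ almost everywhere.*

*Proof.* Fubini's theorem gives (5.2). For $\phi=1$ we have $N=U$, and division gives (2.3).

If $N$ vanishes beyond $t_0$, the left side of (5.2) is $O(e^{\lambda t_0})$ as $\lambda\to\infty$. Since $\mathbb Ee^{\lambda\varepsilon}\ge e^{\lambda b}U(b)$ and $U(b)>0$ for every $b$, we get $e^{\lambda b}\Phi(\lambda)\to0$ for every $b>0$. We now use Phragmén's formula, obtained by expanding the exponential:
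$$\int_0^\infty\phi(y)\big\{1-\exp(-e^{\lambda(b-y)})\big\}dy=\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{k\lambda b}\Phi(k\lambda).$$
As $\lambda\to\infty$, the right side tends to zero. The left side tends to $\int_0^b\phi$ by dominated convergence. Since $b$ is arbitrary, $\phi=0$ almost everywhere. ∎

**Lemma 2.** *If $H_q(0)>0$, then (2.2) holds. Under H1 and H2, the event*
$$\Omega_n=\{\|\widehat S-S\|_\infty\le n^{-4\gamma}\}$$
*has probability at least $1-Mn^{-\gamma}$, and almost surely it occurs for all sufficiently large $n$.*

*Proof.* Fix $z_1,\dots,z_{k-1}$. Let $S_k(v)=\mathbb P(Z_l>z_l\text{ for }l<k,\ Z_k>v)$, and let $G_k(v)$ be the corresponding probability for $\log C$. By independence and the absolute continuity of $S_k$,
$$H_k=S_kG_k,\qquad H_k^1(dv)=-G_k(v)\,S_k(dv).$$
The $k$th integral in (2.2) is thus $\log S_k(-\infty)-\log S_k(z_k)$, and the sum telescopes.

For the second claim, let $r=\lceil n^{5\gamma}\rceil$. Use open and closed half-lines cut at the quantiles of orders $j/r$ of $\log Y_1$. They give at most $Mr^q$ events such that every event defining $H_k$ or $H_k^1$ lies between two of them whose probabilities differ by at most $q/r$.

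By H2, each empirical frequency has variance at most $Mn^{-1/a}$. Chebyshev's inequality shows that all $H_k$ and $H_k^1$ are estimated uniformly within $Mn^{-5\gamma}$, except with probability at most
$$Mr^{q+2}n^{-1/a}\le Mn^{-1/(2a)}.$$
This is summable along $n_l=l^{\lceil4a\rceil}$. Between $n_l$ and $n_{l+1}$, every frequency changes by $O(1/l)=O(n^{-5\gamma})$. By the Borel–Cantelli lemma, the uniform bound holds almost surely for all sufficiently large $n$.

Finally,
$$\int\frac{d\widehat H_k^1}{\widehat H_k}-\int\frac{dH_k^1}{H_k}=\int\Big(\frac1{\widehat H_k}-\frac1{H_k}\Big)d\widehat H_k^1+\int\frac{d(\widehat H_k^1-H_k^1)}{H_k}.$$
By H1, the monotone function $1/H_k$ is bounded by $a$. Both terms are therefore $O(n^{-5\gamma})$, the second after integration by parts. The same bound follows for $\widehat S-S$. ∎

*Proof of Theorem 1.* Consider two models with the same law of $q$ consecutive observations, and mark the second by primes. I1 and I2 are unaffected by a change of unit, so we may assume $H_q(0)>0$. By Lemma 2 the models have the same $S$, hence the same law of $(Z_i\wedge0)_{1\le i\le q}$. Only this fact is used below.

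Let $\Pi_x^k$ be the law of the next $k$ values of $Z\wedge0$ when the last $d$ values of $Z$ are $x$. It is weakly continuous in $x$, because these values are continuous functions of $x$ and the errors. Put $O_j=(-\infty,0]^{d-j}\times\mathbb R^j$. We prove by induction on $j=0,\dots,d$ that
$$\Pi_x^{d+1-j}=\Pi_x'^{\,d+1-j}\quad\text{for all }x\in O_j.\tag{5.3}$$
In both models $(Z_1,\dots,Z_d)$ has a positive density. So (5.3) holds for almost every $x\in O_0$, and by continuity for every $x\in O_0$.

In particular, $U(z-\mu(x))=U'(z-\mu'(x))$ for $z\le0$ and $x\in O_0$. When $\mu(x)<0$, the choice $z=\mu(x)$ and the median condition give $\mu'(x)=\mu(x)$. Letting $\mu(x)\to-\infty$ gives $U=U'$. The next value is negative with probability $1-U(-\mu(x))$, and $U$ is strictly decreasing. Therefore (5.3), for any $j$, implies $\mu=\mu'$ on $O_j$.

Assume (5.3) for some $j<d$. Fix $\bar x\in(-\infty,0]^{d-j-1}\times\mathbb R^j$ and a bounded continuous function $\Gamma$ on $\mathbb R^{d-j}$, and put
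$$\phi(y)=\int\Gamma\,d\big(\Pi_{(\bar x,y)}^{d-j}-\Pi_{(\bar x,y)}'^{\,d-j}\big).$$
This function is bounded and continuous. For $x_1\le0$ and bounded measurable $b$, the Markov property and (5.3) give
$$\int_{\mathbb R}b(y\wedge0)\,\phi(y)\,g(y-\mu(x_1,\bar x))\,dy=0.$$
Taking $b$ supported in $(-\infty,0)$ shows that $\phi=0$ there. Now take $b=\mathbf 1_{\{0\}}$. By I1, the values $-\mu(x_1,\bar x)$ cover a half-line $[t_0,\infty)$, so Lemma 1 gives $\phi=0$ on $(0,\infty)$. This proves (5.3) for $j+1$.

At $j=d$ we obtain $\mu=\mu'$ on $\mathbb R^d$, and hence $m=m'$. The chain $(Z_{i-d+1},\dots,Z_i)$ has a positive $d$-step transition density. It is therefore irreducible and has at most one invariant probability, so the laws of $(T_i)$ agree. ∎

*Proof of Theorem 2.* For an integer $j\ge2$, let $\Theta_j$ be the set of triples
$$\vartheta=\big(\mu,\ \text{law of }\varepsilon,\ \text{law of }(Z_i)_{i\in\mathbb Z}\big)$$
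that arise from (2.1), satisfy D1 and D2 with $a=j$, and satisfy
$$j^{-1}\exp(-j|t|^j)\le g(t)\le j\exp(-|t|^{1+1/j}/j).$$
We use locally uniform convergence for $\mu$ and weak convergence for the laws.

By the Arzelà–Ascoli theorem and (5.1), every sequence in $\Theta_j$ has a convergent subsequence. The bounds, the median condition and stationarity pass to the limit. So does (2.1): the residual $Z_i-\mu(Z_{i-d},\dots,Z_{i-1})$ and the past converge jointly in law, which preserves their independence. Thus $\Theta_j$ is compact.

On $\Theta_j$, the functions $S$ and $F$ depend continuously on $\vartheta$ in the uniform norm, because $Z_0$ has density at most $j$. The function $m$ depends continuously on $\vartheta$ for locally uniform convergence, because the variables $e^{-\ell\varepsilon}$ are uniformly integrable. Every triple satisfies I1 and I2, so the preceding proof shows that $\vartheta\mapsto S_\vartheta$ is injective on $\bigcup_j\Theta_j$.

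Fix a dense sequence in each nonempty $\Theta_j$. Take the least $j$ for which some term satisfies $\|S_\vartheta-\widehat S\|_\infty\le1/\log n$, and let $\check\vartheta$ be the first such term. Use a fixed default if there is none. Let $\check m$ and $\check F$ be the functions associated with $\check\vartheta$.

The true triple lies in some $\Theta_{j_*}$. By Lemma 2, almost surely for all sufficiently large $n$,
$$\check\vartheta\in\bigcup_{j\le j_*}\Theta_j,\qquad\|S_{\check\vartheta}-S\|_\infty\le2/\log n.$$
A continuous injection on a compact set has a continuous inverse. Hence $\check\vartheta$ converges to the true triple. ∎

### 5.2 The upper bound

In this subsection the model belongs to $\mathcal P(p,s,a)$ with $p>1$, and $n$ is large. Put $\zeta=\gamma/(2a^3)$. Every restriction on $\eta$ below involves only $a$ and $p$.

**Lemma 3.** *If $\eta$ is small enough, then on $\Omega_n$*
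$$\sup_{a\le t\le L}\ \sup_{z,z'\in[-\infty,0]}|\widehat R(t;z,z')-R(t;z,z')|\le n^{-\zeta}.$$

*Proof.* Since $g\le a$, D1 gives
$$\|R(t;\cdot)-R(t';\cdot)\|_\infty\le M|t-t'|^{1/a}.\tag{5.4}$$
Let $I_k=(-kn^{-\gamma},-(k-1)n^{-\gamma}]$, $t_k=-\mu(-kn^{-\gamma})$ and $e_n=n^{-\gamma/a^2}$. For retained $k$, the function $\widehat R_k$ is within $4n^{-2\gamma}$ of the survival function of $(Z_2,Z_3)$ given $Z_1\in I_k$. By D1 and (5.4),
$$\|\widehat R_k-R(t_k;\cdot)\|_\infty\le Me_n.\tag{5.5}$$
We have $R(t_k;-t,-\infty)=U(t_k-t)$, and $|U(v)-\frac12|\ge c\min(|v|,1)$ by E1. It follows that $\hat t_k$ is within $Me_n$ of the projection of $t_k$ onto $[0,n]$.

Let $t\in[a,L]$. Since $\mu(0)\ge-a$, continuity and D2 give a point $x\in[-a(a+L),0]$ with $\mu(x)=-t$. By (5.1) and Markov's inequality, the density of $Z_1$ satisfies
$$\mathbb Eg(u-\mu(Z_0))\ge c\exp\{-a(|u|+M)^p\}.$$
The cell containing $x$ thus has probability at least $cn^{-\gamma-M\eta}$, where $M$ depends only on $a$ and $p$. If $M\eta<\gamma$, this cell is retained, and its index satisfies $|\hat t_k-t|\le Me_n$.

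The minimizing index in Step 1 satisfies the same inequality. Since $a\le t\le L$, its $t_k$ lies in $(0,n)$ and $|t_k-t|\le Me_n$. Now (5.4) and (5.5) bound the error by $Me_n^{1/a}\le n^{-\zeta}$. ∎

**Lemma 4.** *If $\eta$ is small enough, then on $\Omega_n$*
$$\sup_{\lambda_0\le\lambda\le4\lambda_0}|\widehat\Phi(\lambda)-\Phi(\lambda)|\le e^{-6J}.$$

*Proof.* We have $0\le N\le U\le1$. By Lemma 3, each of the two integrals in (2.3) differs from its estimate by at most
$$\lambda_0^{-1}e^{4a\lambda_0}+Le^{4\lambda_0L}n^{-\zeta}+\int_L^\infty e^{4\lambda_0t}U(t)\,dt.$$
Since $4\lambda_0L=\eta\log n/(2a)$, the second term is bounded when $\eta\le\zeta$. For $t\ge L$ we have $4\lambda_0t\le t^p/(2a)$ and $U(t)\le Me^{-t^p/a}$, so the third term is bounded too. The total is at most $\exp(ML^{p-1})$.

Define $\xi$ by $\xi^{p-1}=1/(16a^2)$. By (5.2) and E1,
$$\int_{\mathbb R}e^{\lambda t}U(t)\,dt=\frac{\mathbb Ee^{\lambda\varepsilon}}\lambda\ge\frac1{4\lambda_0}\int_{\xi L-1}^{\xi L}e^{\lambda_0t}g(t)\,dt\ge\exp\Big(\frac{\xi L^p}{16a}-ML^{p-1}\Big).$$
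The ratio of the two integrals in (2.3) lies in $[0,1]$. Hence $|\widehat\Phi(\lambda)-\Phi(\lambda)|\le\exp\{-\xi L^p/(20a)\}$, which is at most $e^{-6J}$ when $\eta\le\xi/(120a)$. ∎

**Lemma 5.** *Uniformly in $y\in\log\mathcal C$,*
$$\beta\sum_j|b_j(y)|\le e^{5J},\qquad\Big|\beta\sum_jb_j(y)\Phi((j+1)\beta)-\phi(y)\Big|\le Mh_n^s.$$

*Proof.* We have $\beta\to0$, and $r_y:=\theta_y/\sqrt\beta\to2\sqrt y$ uniformly. In particular, $\sin\theta_y\ge c\sqrt\beta$.

The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. It is at most $9^J$ for $B_J$. By the three-term recurrence, it is at most $7^j$ for $\mathrm{Ch}_j(2w-1)$. Thus $\beta\sum_j|b_j(y)|\le MJ\,63^J\le e^{5J}$.

For the second bound, let $K(v)=(2\pi)^{-1}\int\chi(u)e^{iuv}du$. This is an even Schwartz function with integral one, and all its moments of positive integer order vanish. Define the even, bounded, $2\pi$-periodic function
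$$f(\theta)=|\sin\theta|\,B_J\big(\cos^2\tfrac\theta2\big)\,\phi\big(-\beta^{-1}\log\cos^2\tfrac\theta2\big),\qquad f(\pi)=0,$$
and put $f_\beta(r)=f(\sqrt\beta\,r)/\sqrt\beta$. Poisson's summation formula gives
$$\sum_{l\in\mathbb Z}JK(J(\theta+2\pi l))=\frac1{2\pi}\sum_j\chi(j/J)e^{ij\theta}.$$
Substituting $w=\cos^2(\theta/2)$ and using $h_n=1/(J\sqrt\beta)$, we obtain
$$\begin{aligned}
\beta\sum_jb_j(y)\Phi((j+1)\beta)&=\int_0^1P_y(w)\,\phi(-\beta^{-1}\log w)\,dw\\
&=\frac1{\pi\sin\theta_y}\sum_j\chi(j/J)\cos(j\theta_y)\int_0^\pi f(\theta)\cos j\theta\,d\theta\\
&=\frac{\sqrt\beta}{\sin\theta_y}\int_{\mathbb R}K(v)f_\beta(r_y+h_nv)\,dv.
\end{aligned}\tag{5.6}$$

As $\beta\to0$,
$$s_\beta(r):=\frac{\sin(\sqrt\beta\,r)}{\sqrt\beta}\to r,\qquad u_\beta(r):=-\frac1\beta\log\cos^2\frac{\sqrt\beta\,r}2\to\frac{r^2}4,$$
uniformly on compact sets and together with all derivatives. Also $|\Lambda^{(k)}|\le\|\psi^{(k)}\|_1$, so D3 bounds the Hölder norm of order $s$ of $\phi$ on $\mathcal I$. Hence there is a fixed $b>0$ such that $f_*=s_\beta\cdot(\phi\circ u_\beta)$ has Hölder norm at most $M$ on $[r_y-b,r_y+b]\subset(0,\infty)$.

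On this interval $1-w=O(\beta)$. Since $1-B_J(w)\le4^J(1-w)^J$, we have $|f_\beta-f_*|\le e^{-J}$ there. On the whole line, $|f_\beta(r)|\le|r|$. If $\pi_y$ is the Taylor polynomial of $f_*$ at $r_y$ of degree $\lceil s\rceil-1$, it follows that
$$|f_\beta(r)-\pi_y(r)|\le e^{-J}+M\big(|r-r_y|^s+|r-r_y|^{s+1}\big)\quad\text{for all }r.$$
The kernel $K$ reproduces polynomials, so the last integral in (5.6) equals $s_\beta(r_y)\phi(y)+O(e^{-J}+h_n^s)$. The factor in front of it is $1/s_\beta(r_y)\le M$, and $e^{-J}=o(h_n^s)$. ∎

*Proof of Theorem 3.* We work on $\Omega_n$. For $J\le j\le3J$, the number $(j+1)\beta$ lies in $[\lambda_0,4\lambda_0]$. Lemmas 4 and 5 give
$$\sup_{\log\mathcal C}|\widehat\phi-\phi|\le e^{-J}+Mh_n^s\le Mh_n^s.$$
By Lemma 3, $|\widehat\Lambda-\Lambda|\le n^{-\zeta}$ on $[-L,L]$. The derivative $\Lambda'(v)=\int\psi(z)g(z-v)\,dz$ is positive, and by E1 it is bounded below on compact sets. Since $\mu$ is bounded on $\mathcal I$, the definition of $\widehat\mu$ yields $\sup_{\log\mathcal C}|\widehat\mu-\mu|\le Mh_n^s$.

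Finally, $\kappa_\ell=\ell\int_{\mathbb R}e^{-\ell v}(1-U(v))\,dv$ lies in $[\frac12,M]$, and
$$|\widehat\kappa_\ell-\kappa_\ell|\le Me^{-L}+e^{2L}n^{-\zeta}=o(h_n^s).$$
Thus $\sup_{\mathcal C}|\widehat m-m|\le Mv_n$ on $\Omega_n$. Both claims follow from Lemma 2. ∎

### 5.3 The lower bounds

Put $z_G=\log\tau_G>0$ and $y_0=\log x_0>z_G$. Fix a bounded density $g$ with median zero and finite first moment, bounded below on compact sets. Let $0<\Delta\le1$. Let $\mathcal Y^+$ and $\mathcal Y^-$ be subsets of $(z_G+\Delta,\infty)$, each with points at least $2\Delta$ apart. We compare the models given by
$$\mu_\pm(z)=\frac{z\wedge0}2+\Delta^s\sum_{y\in\mathcal Y^\pm}\chi\Big(\frac{z-y}\Delta\Big).$$
Because all the bumps have the same shape, the distance between these models is controlled by the single quantity
$$\mathcal D=\sup_{t\ge-\Delta-\Delta^s}\Big|\sum_{y\in\mathcal Y^+}g(y+t)-\sum_{y\in\mathcal Y^-}g(y+t)\Big|.$$
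These series converge for the densities used below.

**Lemma 6.** *Both models have stationary solutions. They satisfy H1, H2 and D1–D3 with a constant $a$ that does not depend on $\Delta$ or $\mathcal Y^\pm$. The laws $\mathbb P_\pm^n$ of the $n$ observations satisfy*
$$\|\mathbb P_+^n-\mathbb P_-^n\|_{TV}\le2(n+k)\mathcal D+M\varrho^k\quad\text{for all }k\ge1,$$
*where $M$ and $\varrho<1$ depend only on $g$.*

*Proof.* The bumps have disjoint interiors and height $\Delta^s$, which gives D1–D3.

We use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorems 1.2 and 1.3). Suppose that a Markov kernel on $\mathbb R$ satisfies $\int|z'|P(z,dz')\le|z|/2+M_0$. Suppose also that $P(z,\cdot)$ dominates $c_0$ times a fixed probability for $|z|\le5M_0$. Then $P$ has a unique invariant law $\pi$, and
$$\|P^k(z,\cdot)-\pi\|_{TV}\le M\varrho^k(1+|z|),$$
where $M$ and $\varrho<1$ depend only on $M_0$ and $c_0$.

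Both chains satisfy these conditions, with $M_0=1+\mathbb E|\varepsilon|$ and the uniform law on $[0,1]$. With (5.1), this shows that their mixing coefficients are at most $M\varrho^k$. The strong mixing coefficient of a pair of independent sequences is at most the sum of their coefficients (Bradley, 2005), so H2 holds. By (5.1) and the lower bound on $g$, we have $\mathbb P(Z_1\wedge Z_2\wedge Z_3>0)\ge c$, so H1 holds.

Let $V_i=(Z_i\wedge z_G,\mu_\pm(Z_i))$. This is a Markov chain whose transition depends only on its second coordinate $u$, and $u\le\Delta^s$. For measurable $\Gamma$ with $|\Gamma|\le1$, the two conditional expectations of $\Gamma(V_{i+1})$ differ by
$$\int_{-\Delta}^{\Delta}\big\{\Gamma(z_G,\Delta^s\chi(v/\Delta))-\Gamma(z_G,0)\big\}\Big\{\sum_{\mathcal Y^+}g(y+v-u)-\sum_{\mathcal Y^-}g(y+v-u)\Big\}dv.$$
This is at most $4\mathcal D$ in absolute value, so the transitions are within $2\mathcal D$ in total variation.

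If both chains start from $Z_{-k}=0$, the laws of $(V_1,\dots,V_n)$ are therefore within $2(n+k)\mathcal D$. Passing to the stationary chains adds at most $M\varrho^k$. Finally, $(Y_i,\delta_i)$ is almost surely a function of $Z_i\wedge z_G$ and $C_i$, and the censoring law is the same in both models. ∎

**Lemma 7.** *For every $p>1$ there is an even density $g$ that satisfies E1 for some $a$ and extends to an entire function with*
$$|g(u+iv)|\le M\exp(-c|u|^p+M|v|^p).\tag{5.7}$$
*For $p=2$, the standard normal density has these properties.*

*Proof.* The case $p=2$ is immediate. For every $p>1$ there is a nonzero entire function $g_0$ satisfying a bound of the form (5.7). This is the nontriviality of the space $S_{1/p}^{1-1/p}$ (Gelfand and Shilov, 1968, Chapter IV, §§2 and 8). The function
$$g_1(z)=g_0(z)\overline{g_0(\bar z)}+g_0(-z)\overline{g_0(-\bar z)}$$
is even and entire, is nonnegative on $\mathbb R$, and satisfies a bound of the same form. Let $g(z)$ be the normalized convolution $c\int g_1(z-t)e^{-|t|^p}dt$. The inequality $|u-t|^p+|t|^p\ge2^{1-p}|u|^p$ gives (5.7). Since $\int_{-1}^1g_1>0$, we also have $g(u)\ge c\exp\{-(|u|+1)^p\}$. ∎

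**Lemma 8.** *Let $g$ be as in Lemma 7 and put $r_*=\sqrt{y_0-z_G}$. Let $A$ be sufficiently large with $\cos(Ar_*)=-1/4$, and let $\Delta=r_*/(3A)$. Then $\mathcal Y^\pm$ can be chosen so that*
$$\mu_+(y_0)=\Delta^s,\qquad\mu_-(y_0)=0,\qquad\mathcal D\le MA\exp\big(-cA^{2p/(2p-1)}\big).$$

*Proof.* Put $r_j=(j+\frac12)\pi/A$, $\omega=\pi/(2r_*)$ and $j_0=\lfloor Ar_*/(2\pi)\rfloor$, and define
$$W(r)=\prod_{j=0}^{j_0-1}\frac{\sin^2\omega r-\sin^2\omega r_j}{\cos^2\omega r_j},\qquad Q_\pm(r)=\cos Ar\pm\tfrac14W(r).$$
In the product, $0<\omega r_j\le\pi/4$. Hence $|W|\le1$ on $\mathbb R$, and $W(r_*)=1$. Moreover, $W$ is a Laurent polynomial of degree $j_0$ in $e^{2i\omega r}$, and $2\omega j_0\le A/2$. The maximum principle, followed by Cauchy's estimate on circles of radius $2/A$, gives
$$|W(r)|\le e^{A|\operatorname{Im}r|/2},\qquad|W'(r)|\le2Ae^{A|\operatorname{Im}r|/2}.$$

*The zeros.* Let $\sigma\ge1$, and consider for $j\in\mathbb Z$ the rectangle
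$$j\pi/A\le\operatorname{Re}r\le(j+1)\pi/A,\qquad|\operatorname{Im}r|\le\sigma.$$
On its boundary, $|\cos Ar|\ge\frac25e^{A|\operatorname{Im}r|}>\frac14|W(r)|$. By Rouché's theorem, $Q_\pm$ has exactly one zero $r_j^\pm$ inside. This zero is real, by symmetry under conjugation. Since $|\cos Ar_j^\pm|\le1/4$, we have $|r_j^\pm-r_j|\le1/(2A)$. For $0\le j<j_0$, both $\cos Ar$ and $W$ vanish at $r_j$, so $r_j^+=r_j^-$. We discard these common zeros and set
$$\mathcal Y^\pm=\{z_G+(r_j^\pm)^2:j\ge j_0\}.$$
For $j\ge j_0$ we have $r_j^\pm\ge r_*/3$ and $r_{j+1}^\pm-r_j^\pm\ge2/A$. The points of each set are therefore at least $4\Delta$ apart, and they exceed $z_G+\Delta$.

Since $Q_+(r_*)=0$ and $r_*>j_0\pi/A$, we have $y_0\in\mathcal Y^+$. On the other hand, $Q_-(r_*)=-1/2$ and $|Q_-'|\le3A/2$ on $\mathbb R$, so $|r_j^--r_*|\ge1/(3A)$ for every $j$. Thus $y_0$ is at distance at least $\Delta$ from $\mathcal Y^-$. This gives the stated values of $\mu_\pm(y_0)$.

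*The bound on $\mathcal D$.* On the boundaries of the rectangles,
$$\Big|\frac{Q_+'}{Q_+}-\frac{Q_-'}{Q_-}\Big|=\frac{|W'\cos Ar+AW\sin Ar|}{2|Q_+Q_-|}\le MAe^{-A|\operatorname{Im}r|/2}.\tag{5.8}$$
Fix $t\ge-2$ and put $f(r)=g(r^2+z_G+t)$. This function is even and entire. By (5.7), it tends to zero uniformly as $|\operatorname{Re}r|\to\infty$ in the strip $|\operatorname{Im}r|\le\sigma$. Apply the residue theorem to symmetric unions of the rectangles and let their length grow. Since $Q_\pm$ are even and the common zeros cancel,
$$2\sum_{j\ge j_0}\{f(r_j^+)-f(r_j^-)\}=\frac1{2\pi i}\Big(\int_{\mathbb R-i\sigma}-\int_{\mathbb R+i\sigma}\Big)f\,\Big(\frac{Q_+'}{Q_+}-\frac{Q_-'}{Q_-}\Big)dr.$$
For $r=\sigma(v\pm i)$, the argument of $g$ has real part at least $\sigma^2(v^2-3)$ and imaginary part $\pm2\sigma^2v$. By (5.7),
$$\int_{\mathbb R\pm i\sigma}|f|\,|dr|\le M\sigma\int_{\mathbb R}\exp\big\{\sigma^{2p}\big(M|v|^p-c(v^2-3)_+^p\big)\big\}dv\le M\exp(M_1\sigma^{2p}),$$
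where $M$ and $M_1$ do not depend on $t$, $\sigma$ or $A$. With (5.8), this gives $\mathcal D\le MA\exp(M_1\sigma^{2p}-A\sigma/2)$. The choice $\sigma=(A/(4M_1))^{1/(2p-1)}$ completes the proof. ∎

*Proof of Theorem 4(i).* Take $g$ from Lemma 7. Let $A$ be the least solution of $\cos(Ar_*)=-1/4$ exceeding $A_0(\log n)^{1-1/(2p)}$. If the constant $A_0$ is large enough, Lemma 8 gives $\mathcal D\le n^{-2}$ for large $n$. By Lemma 6 with $k=n$, both models belong to $\mathcal P(p,s,a)$ and $\|\mathbb P_+^n-\mathbb P_-^n\|_{TV}\to0$. On the other hand,
$$m_+(x_0)-m_-(x_0)=(\kappa_1/\kappa_2)(e^{\Delta^s}-1)\ge2cv_n.$$
For any estimator, the two events $\{|\widetilde m-m_\pm(x_0)|<cv_n\}$ are disjoint. Hence
$$\max_\pm\mathbb P_\pm^n\big(|\widetilde m-m_\pm(x_0)|\ge cv_n\big)\ge\tfrac12\big(1-\|\mathbb P_+^n-\mathbb P_-^n\|_{TV}\big)\to\tfrac12.\qquad∎$$

*Proof of Theorem 4(ii).* Let $\lambda_k=10^{-k}$ for $k\ge1$. On $(-\infty,0]$, let $g$ be the standard normal density. On $(0,\infty)$, give it mass $1/2$ and take it proportional to
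$$e^{-\lambda_1t}\quad\text{if }p=1,\qquad\sum_{k\ge1}\exp\big(-\lambda_kt-\lambda_k^{-p/(1-p)}\big)\quad\text{if }p<1.$$
For $p<1$, the inequality $\lambda t+\lambda^{-p/(1-p)}\ge t^p$ gives the upper bound in E1. For $t\ge1$, a term with $t^{p-1}/10\le\lambda_k\le t^{p-1}$ gives the lower bound, which extends to $0<t<1$ by monotonicity.

Let $\mathcal N_j=\mathbb Z\cap[10^j,2\cdot10^j)$ for $j\ge1$. For a sequence $w=(w_j)$ with $\|w\|_\infty\le1$, put
$$\mathcal Y^+=y_0+\Big(\{0\}\cup\bigcup_j\mathcal N_j\Big),\qquad\mathcal Y^-=y_0+\Big(\{\Delta\}\cup\bigcup_j(\mathcal N_j+w_j)\Big).$$
For small $\Delta$ these sets are admissible, with $\mu_+(y_0)=\Delta^s$ and $\mu_-(y_0)=0$. All arguments of $g$ in the definition of $\mathcal D$ are then positive. So $\mathcal D=0$ provided that $\sum_{\mathcal Y^+}e^{-\lambda_ky}=\sum_{\mathcal Y^-}e^{-\lambda_ky}$ for every $k$. Writing $s_{kj}=\sum_{i\in\mathcal N_j}e^{-\lambda_ki}$, this condition reads
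$$\sum_{j\ge1}s_{kj}(1-e^{-\lambda_kw_j})=e^{-\lambda_k\Delta}-1,\qquad k\ge1.\tag{5.9}$$
We have $\lambda_ks_{kj}\le10^{j-k}\exp(-10^{j-k})$, so these numbers have bounded sums over $j$. The left side of (5.9) is therefore a $C^1$ map from a neighbourhood of zero in $\ell^\infty$ to $\ell^\infty$, and it vanishes at zero. Its derivative at zero is the matrix $(\lambda_ks_{kj})$, which satisfies
$$\lambda_ks_{kk}\ge e^{-2},\qquad\sum_{j\ne k}\lambda_ks_{kj}\le\sum_{l\ge1}\big(10^{-l}+10^le^{-10^l}\big)<\tfrac18<e^{-2}.$$
This matrix is invertible on $\ell^\infty$ by a Neumann series. The right side of (5.9) has norm at most $\Delta$. For small $\Delta$, the inverse function theorem gives a solution with $\|w\|_\infty\le1$.

Thus $\mathcal D=0$. Letting $k\to\infty$ in Lemma 6 shows that $\mathbb P_+^n=\mathbb P_-^n$ for every $n$, while $m_+(x_0)\ne m_-(x_0)$. ∎
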